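# Posetal Games under Complete Refinement: Survival, Loss, and Recovery of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a posetal game, each player ranks finitely many metrics by a partial order, and refining these orders can only remove pure weak Nash equilibria. We determine which equilibria can be kept when every player independently refines until its order is total. Under priority refinement, augmentation, and arbitrary strictly increasing aggregation, an equilibrium can be kept if and only if no player has a list of deviations whose sign patterns compose to an improvement. For finite games in normal form, this is testable in polynomial time. The priority orders that guarantee that each equilibrium can be kept are exactly the weak orders. Adding one operation, splitting a metric at a threshold, enlarges this class to exactly the interval orders. The enlarged set of operations keeps the same equilibria as arbitrary separable total extensions of the preferences. Without splitting, and with aggregation restricted to weighted sums, survival is NP-complete at width three and polynomial at width two. Finally, we exhibit random games with binary metrics in which almost every profile is an equilibrium and almost none survives.

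## I. Introduction

A specification for an autonomous vehicle is usually left incomplete on purpose. A regulator may rank collision avoidance above lane keeping and comfort, and say nothing about how the last two compare. A developer then settles the open comparisons until the planner has a total order [1].

Zanardi et al. [2] introduced posetal games to describe interactions among agents with such partial specifications. They consider three refining operations: adding a priority, aggregating two incomparable metrics, and appending a metric at the bottom. They prove that these operations can only shrink the set of weak Nash equilibria.

It is tempting to read the equilibria of the original game as a menu, any item of which can be implemented by suitable design choices. We ask whether this reading is correct: *which equilibria can survive refinement all the way to a total order?* It fails already with three metrics, where an equilibrium can be destroyed by every complete sequence of operations, even with nonlinear aggregation.

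### A. Related Work

The operations originate, with a slightly different aggregation, in the rulebooks of Censi et al. [1]. They were carried over to games in [2], and Lercher et al. [3] recently used them to customize legal specifications. These works prove that the operations preserve strict preferences. To our knowledge, the converse question has not been studied.

Shapley [4] describes mixed equilibria of vector-payoff games through weighted sums. Bade [5] shows that the equilibria of a game with incomplete preferences are those of its completions. Her completions are arbitrary relations on outcomes, whereas ours must be built by operations on metrics. Börgers [6] and Carroll [7] relate dominance to optimality when cardinal utilities are partly unknown. Our Theorem 10 is a result of this kind for prioritized metrics.

Wilson, George, and O'Sullivan [8] study inference for hierarchical preference models. They give a greedy algorithm for lexicographic models and prove hardness when criteria are combined by a fixed operator. The case $j=1$ of Theorem 8 is essentially their greedy argument. In our hardness result the weights are free, and the difficulty comes from the priority order.

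We also borrow the composition of sign vectors from oriented matroids [9], scalarization around a reference point from [10], and the idea of thresholded priorities from [11].

### B. Statement of Contribution

We compare three sets of operations, each including augmentation. The second is that of [2].

| Operations | An equilibrium is lost iff, for some player, | Orders that never lose one |
|---|---|---|
| priority refinement | some lottery over deviations profits on some scale | chains |
| plus aggregation | on every scale, some lottery profits | weak orders |
| plus splitting | some lottery profits on every scale | interval orders |

- We prove this table, together with an equivalent sign test that takes polynomial time for finite normal-form games (Theorems 8, 10, and 11).
- We show that no separable total extension can keep an equilibrium that splitting cannot keep (Theorem 13).
- We show that survival under weighted sums becomes NP-complete at width three (Theorem 15).
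- We find a threshold in a random model, past which an equilibrium survives with exponentially small probability (Theorem 16).

*Manuscript organization:* Sec. II defines preferences, operations, and survival. Sec. III contains the results and their proofs. Sec. IV illustrates them on a driving example.

## II. Preliminaries

### A. Preferences over metrics

**Definition 1** (Preference [1], [2]). A *preference* $\mathsf P$ is a finite nonempty set $M$ of metrics with a strict partial order $\rhd$. We read $l\rhd k$ as "$l$ is above $k$". Outcomes are cost vectors in $O=\mathbb R_{\ge0}^M$. We write $y\preceq x$ if, for every $k$ with $y_k>x_k$, there is $l\rhd k$ with $y_l<x_l$. We write $y\prec x$ if also $y\ne x$.

The relation $\preceq$ is a partial order [1, Prop. 7]. Call $s\in\{-,0,+\}^M$ *improving* if $s\neq0$ and every $+$ entry has a $-$ entry above it. Then $y\prec x$ if and only if $\operatorname{sign}(y-x)$ is improving. Two facts are immediate:

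- A nonzero $s$ is improving if and only if it is $-$ on every maximal element of its support.
- Lowering entries of an improving vector, in the order $-<0<+$, keeps it improving.

The *width* of $\mathsf P$ is the largest number of pairwise incomparable metrics. We use three classical classes of orders.

- A *chain* has no incomparable pair.
- A *weak order* has no pair $a\rhd b$ together with a metric incomparable to both. Equivalently, $M$ is divided into antichains, called levels, each entirely above the next.
- An *interval order* has no four metrics whose only relations are $a\rhd b$ and $c\rhd d$. Equivalently, the sets $U(k)=\{l:l\rhd k\}$ are nested [12].

**Definition 2** (Posetal game [2]). A posetal game $\mathcal G$ has finitely many players. Player $i$ has a decision space $\Gamma_i$ and a preference $\mathsf P_i$, whose metrics are maps $\prod_h\Gamma_h\to\mathbb R_{\ge0}$. A profile $\gamma$ is a *weak Nash equilibrium* (NE) if no player can obtain a $\prec$-better outcome by a unilateral deviation. The set of these profiles is $\mathsf{NE}(\mathcal G)$.

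Equilibria are always pure, and decision spaces are arbitrary unless stated otherwise. When a profile and a player are fixed, $x$ denotes that player's outcome. A deviation with outcome $y$ has *sign vector* $\operatorname{sign}(y-x)$. In algorithmic statements, games are finite and given in normal form with rational values.

### B. Refining operations on preferences

**Definition 3** (Operations of [2], formulated as in [3]).

- *Priority refinement* enlarges $\rhd$ to another strict partial order.
- *Augmentation* adds an arbitrary new metric below all existing ones.
- *Aggregation* replaces incomparable metrics $k,l$ by $\alpha(k,l)$, where $\alpha:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is strictly increasing in each argument. The new metric inherits the relations of both, and one takes the transitive closure.

We add a fourth operation.

**Definition 4** (Splitting). *Splitting* a metric $k$ at $t\ge0$ replaces it by its *excess* $\max(k-t,0)$ and its *remainder* $\min(k,t)$. Both pieces inherit the relations of $k$, and the excess is above the remainder.

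For instance, travel time splits into lateness and time used before a deadline. Splitting alone changes no comparison of outcomes: each piece has sign $0$ or the sign of $k$, and at least one has the sign of $k$. Its purpose is to let later operations place other metrics between the pieces.

**Definition 5** (Survival). Let $\mathcal C_1$ consist of priority refinement and augmentation. Let $\mathcal C_2$ add aggregation, and let $\mathcal C_3$ further add splitting. A *$\mathcal C_j$-completion* of a preference is a chain obtained from it by finitely many operations of $\mathcal C_j$. A profile *survives* $\mathcal C_j$ if it is a NE for some choice of one $\mathcal C_j$-completion per player. The set of these profiles is $\mathsf S_j(\mathcal G)$.

The completions may differ between players and may depend on the profile to be kept.

## III. Equilibria under Complete Refinement

### A. Which equilibria survive

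A NE withstands each deviation separately. A completion must reject all deviations with a single chain, so we need to consider deviations in combination.

**Definition 6** (Merges). Given a finite list of sign vectors, the *merges* $\mu_1,\mu_2,\mu_3$ are defined metric by metric. If all entries are $0$, each merge is $0$. If the nonzero entries agree, each merge takes their sign. If both signs occur, then

- $\mu_1$ takes $-$;
- $\mu_2$ takes the first nonzero entry in the list;
- $\mu_3$ takes $+$.

The merge of a list of deviations is the merge of their sign vectors.

**Lemma 7.** *Fix a profile, a player, $j\in\{1,2,3\}$, and a list of deviations whose merge $\mu_j$ is improving. After any operation of $\mathcal C_j$, the merge $\mu_j$ of the same list is improving. If the preference is a chain, some deviation in the list is itself improving.*

*Proof.* Let $s$ and $s'$ be the merges before and after the operation. Priority refinement keeps $s$ and only adds relations. Under augmentation, $s$ has a $-$ entry, which lies above the new metric.

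Next let $j\in\{2,3\}$, and aggregate $k,l$ into $h$. We claim:

$$\text{if } s_k,s_l\in\{-,0\},\text{ then } s'_h=\min(s_k,s_l). \tag{1}$$

This is clear if both entries are $0$, so suppose one is $-$. For $j=3$, no deviation in the list increases $k$ or $l$. Hence none increases $h$, and one decreases it. For $j=2$, the first deviation that changes $k$ or $l$ increases neither. It therefore decreases $h$, which the earlier deviations leave unchanged. This proves (1).

Map $k,l$ to $h$ and every other metric to itself. Whenever $s_p=-$, the image of $p$ is at or below a $-$ entry of $s'$:

- If $p\notin\{k,l\}$, then $s'_p=-$.
- If $p=k$ and $s_l\ne+$, then $s'_h=-$ by (1).
- If $p=k$ and $s_l=+$, there is $q\rhd l$ with $s_q=-$. Since $k,l$ are incomparable, $q\neq k$. Thus $s'_q=-$, and $q$ is above $h$.

The case $p=l$ is symmetric. In particular, $s'\ne0$. By (1), each $+$ entry of $s'$ is the image of some $u$ with $s_u=+$. Choose $p\rhd u$ with $s_p=-$. The image of $p$ is strictly above that of $u$, and is at or below a $-$ entry. Hence $s'$ is improving.

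Now let $j=3$ and split $k$. The pieces are nondecreasing functions of $k$ that sum to $k$. A piece can have merge $+$ only if $s_k=+$. If $s_k=-$, at least one piece has merge $-$. Since the pieces inherit the relations of $k$, the vector $s'$ is improving.

Finally, in a chain the highest metric in the support of $s$ has sign $-$. Some deviation in the list decreases it, and none changes a higher metric. That deviation is improving. ∎

Lists of length one show that all four operations preserve strict preferences. Therefore
$$\mathsf S_1(\mathcal G)\subseteq\mathsf S_2(\mathcal G)\subseteq\mathsf S_3(\mathcal G)\subseteq\mathsf{NE}(\mathcal G).$$
The next theorem shows that improving merges are the only obstruction to survival.

**Theorem 8.** *For a profile $\gamma$ and $j\in\{1,2,3\}$, the following are equivalent.*

*(a) $\gamma\in\mathsf S_j(\mathcal G)$.*

*(b) No player has a list of deviations whose merge $\mu_j$ is improving.*

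*(c) No player $i$ has such a list of length at most the width of $\mathsf P_i$.*

*For finite games in normal form, one can find in polynomial time either completions that keep $\gamma$ or a list violating (c).*

*Proof.* Lemma 7 gives (a)⇒(b), and (b)⇒(c) is trivial. Assume (c) and fix a player. We build a completion from the top down.

At each stage, let $Q\ne\emptyset$ be the set of original metrics not yet fully placed, and let $A$ be the set of its maximal elements. Let $D$ be the set of deviations whose sign vectors vanish outside $Q$. A merge of members of $D$ that is $-$ on all of $A$ is improving. Since $A$ is an antichain, (c) implies:

$$\text{no list of at most } |A| \text{ members of } D \text{ has } \mu_j \text{ equal to } - \text{ on all of } A. \tag{2}$$

*Case $j=1$.* By (2), some $k\in A$ is decreased by no member of $D$. Place $k$ next and remove it from $Q$. In the resulting chain, consider the first metric that a given deviation changes. The deviation belonged to $D$ when that metric was placed, so it increases the metric.

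*Case $j=2$.* Start with $B=A$. While some member of $D$ is nonzero on $B$ and has no $+$ on $B$, record it and delete from $B$ the metrics that it decreases.

Suppose that $B$ becomes empty. Then at most $|A|$ deviations were recorded. Each $k\in A$ is decreased by the deviation that deleted it, and is unchanged by those recorded earlier. So $\mu_2$ is $-$ on $A$, contradicting (2).

The loop therefore ends with $B\neq\emptyset$. Take $B$ as the next *block* and remove it from $Q$. We obtain an ordered partition of $M$ with two properties:

(i) if $l\rhd k$, the block of $l$ strictly precedes the block of $k$;

(ii) every deviation with a nonzero sign vector has a $+$ in the first block on which it is nonzero.

By (i), a priority refinement turns the blocks into the levels of a weak order. Set

$$\varphi_k(t)=\frac{t}{1+t}+|M|\cdot\mathbf 1[t>x_k],\qquad f_B(y)=\sum_{k\in B}\varphi_k(y_k). \tag{3}$$

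Each $\varphi_k$ is strictly increasing, so repeated aggregation replaces a block $B$ by $f_B$. A singleton block can be left as it is, since this gives the same comparisons. If $y_k>x_k$ for some $k\in B$, then $f_B(y)>f_B(x)$, because that term rises by more than $|M|$ and no other term falls by as much as $1$. By (ii), no deviation is improving in the resulting chain.

*Case $j=3$.* Split every metric $k$ at $x_k$. A deviation that increases $k$ changes only its excess, and one that decreases $k$ changes only its remainder.

At each stage, let $D_0$ consist of the members of $D$ with no $+$ on $A$. If every metric in $A$ were decreased by some member of $D_0$, these members would contradict (2). So choose $k\in A$ that no member of $D_0$ decreases. Place the excesses of all metrics in $A$, skipping those already placed. Then place the remainder of $k$, and remove $k$ from $Q$. The resulting chain is a priority refinement of the split preference.

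Suppose a deviation is improving in this chain. No excess can decrease, so the first piece that it changes is the remainder of some $k$, which it decreases. Consider the stage at which this remainder was placed. The deviation changes no earlier piece, so it vanishes outside $Q$ and has no $+$ on $A$. It thus lies in $D_0$, contradicting the choice of $k$.

Applying the construction to every player proves (a). There are at most $|M|$ stages, each using $O(|M|)$ passes over the deviations. A stage that fails supplies a list violating (c). ∎

The metrics constructed above are lower semicontinuous whenever the original ones are, as required in [2].

### B. Survival and randomized deviations

The three merges correspond to three ways of treating an unknown cardinal scale.

**Definition 9** (Profitable lottery). A *scale* is a family $\varphi=(\varphi_k)_{k\in M}$ of strictly increasing functions. A *lottery* $p$ is a finitely supported distribution on a player's deviations. It is *profitable* on $\varphi$ if the sign vector
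$$\sigma(p,\varphi)=\operatorname{sign}\big(\mathbb E_p[\varphi_k(y_k)]-\varphi_k(x_k)\big)_{k\in M}$$
is improving.

**Theorem 10.** *A profile fails to survive $\mathcal C_j$ if and only if, for some player,*

- *($j=1$) some lottery is profitable on some scale;*
- *($j=2$) on every scale, some lottery is profitable;*
- *($j=3$) some lottery is profitable on every scale.*

*Proof.* Fix $p$, and form the merges of its support. For every scale, $\mu_1\le\sigma(p,\varphi)\le\mu_3$ entrywise. Both bounds are attained: give $\varphi_k$ slope $1$ to the left of $x_k$ and slope $c>0$ to the right, with $c$ sufficiently small or sufficiently large. Lowering entries preserves improvement, so Theorem 8 gives the cases $j=1,3$.

Let $j=2$, and suppose that a list has an improving merge $\mu_2$. Given a scale, play its $t$-th deviation with probability proportional to $\varepsilon^t$. For small $\varepsilon>0$, we get $\sigma=\mu_2$.

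Conversely, suppose that the profile survives. For any player, take the blocks from the proof of Theorem 8 and the scale (3). If the deviations in the support of a lottery change no metric, then $\sigma=0$. Otherwise, let $B$ be the first block changed by any of them. By (ii), each of them leaves $B$ unchanged or increases $f_B$. Hence $\sigma_k=+$ for some $k\in B$. By (i), $\sigma$ vanishes above $k$, so the lottery is not profitable. ∎

### C. Preferences that lose no equilibrium

Let $\mathcal K_1,\mathcal K_2,\mathcal K_3$ be the classes of chains, weak orders, and interval orders.

**Theorem 11.** *Let $j\in\{1,2,3\}$. If every player's preference lies in $\mathcal K_j$, then $\mathsf S_j(\mathcal G)=\mathsf{NE}(\mathcal G)$.*

*Conversely, for every priority order outside $\mathcal K_j$, there is a $3\times2$ game with exactly one NE and $\mathsf S_j(\mathcal G)=\emptyset$, in which Player 1 has that order and Player 2 has a single metric.*

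*Proof.* For the first part, by Theorem 8 it suffices to show that a list with an improving merge contains an improving vector. For $j=1$, this is Lemma 7.

For $j=2$, take the highest level that meets the support of the merge. The merge has no $+$ on that level. The first vector in the list that is nonzero on the level agrees with the merge at its nonzero entries there. It vanishes on all higher levels, so it is improving.

For $j=3$, discard the zero vectors and suppose that none of the remaining vectors $s^t$ is improving. Then each $s^t$ has a $+$ at a maximal element $k_t$ of its support, and vanishes on $U(k_t)$. These sets are nested, so choose $t$ with the smallest one. Every vector in the list vanishes on $U(k_t)$. Thus $\mu_3$ is $+$ at $k_t$ and zero above it, and is not improving.

For the converse, choose metrics witnessing that the order is outside $\mathcal K_j$. Define two vectors as follows, with all other entries zero.

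| $j$ | Witness | $s^1$ | $s^2$ | $\mu_j(s^1,s^2)$ |
|---|---|---|---|---|
| 1 | $a,c$ incomparable | $a^-c^+$ | $a^+c^-$ | $a^-c^-$ |
| 2 | $a\rhd b$, both incomparable to $c$ | $b^+c^-$ | $a^-c^+$ | $a^-b^+c^-$ |
| 3 | $a\rhd b$, $c\rhd d$, no other relation | $a^-d^+$ | $b^+c^-$ | $a^-b^+c^-d^+$ |

In each row, neither vector is improving, but the merge is.

Give Player 1 actions $0,1,2$ and Player 2 actions $L,R$. Reading signs as $\pm1$, let Player 1's outcomes be $\mathbf 1,\mathbf 1+s^1,\mathbf 1+s^2$ against $L$, and $\mathbf 0,\mathbf 1,\mathbf 1$ against $R$. Player 2 pays $0$ at $(0,L),(1,R),(2,R)$ and $1$ elsewhere.

Only these three profiles can be equilibria. At the last two, Player 1 improves by playing $0$. So $(0,L)$ is the unique NE, and it does not survive, by Theorem 8. ∎

### D. Splitting is optimal among separable refinements

Outside interval orders, even splitting can lose equilibria. Recovering them requires giving up a property shared by lexicographic orders and additive costs.

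**Definition 12** (Separable extension). A *separable extension* of $\mathsf P$ is a total preorder $\precsim^*$ on all of $O$ such that:

- $y\prec x$ implies $y\prec^*x$;
- if two outcomes agree in a coordinate, changing that common value does not affect their comparison.

**Theorem 13.** *A profile lies in $\mathsf S_3(\mathcal G)$ if and only if it is a Nash equilibrium for some choice of separable extensions of the players' preferences.*

*Proof.* The chain built in case $j=3$ of Theorem 8 consists of functions of one coordinate each. Its lexicographic order is therefore separable. It extends $\prec$ on $O$, because splitting and priority refinement preserve strict comparisons.

Conversely, suppose that the profile does not survive. Some player has a list whose merge $s=\mu_3$ is improving. Let $\precsim^*$ be any separable extension for this player. We find a deviation with outcome $y\prec^*x$.

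Put $W=\{k:s_k=+\}$. If $W=\emptyset$, any nonzero deviation in the list will do. Otherwise, for $k\in W$, let $v_k>x_k$ be the largest value of $k$ among the listed deviations. Let $x^k$ be $x$ with coordinate $k$ raised to $v_k$. By totality, there is $h\in W$ with $x^k\precsim^*x^h$ for all $k\in W$.

Choose $l\rhd h$ with $s_l=-$, and a listed deviation whose outcome satisfies $y_l<x_l$. Note that $l\notin W$. Write $z[u]$ for the outcome $z$ with coordinate $l$ set to $u$. For $k\in W$ and $u'<u$,

$$x^k[u']\precsim^*x^h[u']\prec^*x[u]. \tag{4}$$

The first comparison follows from separability, and the second from $l\rhd h$.

Enumerate $W=\{k_1,\dots,k_q\}$ and choose $x_l=u_0>u_1>\dots>u_q=y_l$. Let $z^t$ be $x[u_t]$ with $k_1,\dots,k_t$ raised to $v_{k_1},\dots,v_{k_t}$. The outcomes $z^t$ and $z^{t-1}$ differ only in $l$ and $k_t$, so (4) and separability give $z^t\prec^*z^{t-1}$. Finally, $y\le z^q$ entrywise. Hence $y\precsim^*z^q\prec^*z^0=x$. ∎

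**Remark 14.** Without separability, every NE can be kept, in line with [5]. Rank the outcomes $y\preceq x$ ahead of all others, and order each of the two groups by a linear extension of $\preceq$.

### E. Aggregation by weighted sums

The case study of [2] aggregates metrics by adding them. Say that a profile *survives linearly* if it survives $\mathcal C_2$ using only aggregations $\alpha(u,v)=\lambda u+\lambda'v$ with $\lambda,\lambda'>0$.

**Theorem 15.** *For finite games in normal form, deciding linear survival is NP-complete. It is NP-hard even for one player, a preference of width three, metric values in $\{0,1,2\}$, and a profile known to lie in $\mathsf S_2(\mathcal G)$. It is decidable in polynomial time if each preference is a weak order or has width at most two.*

*Proof.* 1) *Normal form.* Fix a player, and represent each deviation by $v=y-x$. A *plan* is an ordered partition $B_1,\dots,B_q$ of $M$ with property (i), together with weights $\lambda_k>0$. It is *valid* if, for every deviation $v$, the block sums $\sum_{k\in B_t}\lambda_kv_k$ are all zero or the first nonzero one is positive.

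By induction on the operations, every linear completion consists of the block sums of a plan, followed by appended metrics. Property (i) holds because comparable metrics are never aggregated. Appended metrics only break ties, so omitting them creates no improving deviation. Conversely, every plan is realized by a priority refinement followed by linear aggregations. Linear survival thus means that every player has a valid plan.

For membership in NP, guess the partition and, for each deviation, its first nonzero block sum, if any. The remaining conditions on $\lambda$ are homogeneous linear equations and strict inequalities, which linear programming decides.

2) *Hardness.* Take a CNF formula whose clauses are nonempty and contain no complementary literals. For each variable $t$, create a group of metrics $(a_t,b_t,c_t,d_t)$ whose only internal relation is $a_t\rhd b_t$. Put each group entirely above the next, and put one further metric $z$ below all groups. The width is three.

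Let $x=\mathbf 1$, and create the following deviations.

- For each variable $t$, include the two vectors equal to $\pm(1,1,-1,-1)$ on group $t$ and zero elsewhere.
- For each clause, include one vector with entry $-1$ at $z$. On group $t$, it is $(0,-1,1,0)$ if $t$ occurs positively, $(0,-1,0,1)$ if $t$ occurs negatively, and zero otherwise.

The successive blocks $\{a_t,c_t,d_t\},\{b_t\}$, followed by $\{z\}$, satisfy (i) and (ii). So the profile lies in $\mathsf S_2(\mathcal G)$.

In any plan, each block other than $\{z\}$ lies within one group. The two opposite vectors for $t$ both satisfy the validity condition exactly when all their block sums vanish. Each block of group $t$ must then meet both $\{a_t,b_t\}$ and $\{c_t,d_t\}$. Since the block of $a_t$ precedes that of $b_t$, there are exactly two options:

$$\text{true: }\{a_t,c_t\},\{b_t,d_t\};\qquad\text{false: }\{a_t,d_t\},\{b_t,c_t\}.$$

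In both options, the sums vanish exactly when the weights within each block are equal.

If the chosen value of $t$ satisfies a clause, that clause's vector has a positive sum on the first block of group $t$. Otherwise, both of its sums in that group vanish. Because of its entry $-1$ at $z$, a clause vector satisfies the validity condition exactly when the clause is satisfied. Hence a valid plan exists if and only if the formula is satisfiable.

3) *Tractable cases.* Build a plan from the top. Let $Q$ be the set of unplaced metrics, and let $V$ be the set of deviations whose block sums so far all vanish.

Once the next block $B$ is known, its weights can be chosen optimally. The feasible weights are the positive vectors $\lambda$ with $\sum_{k\in B}\lambda_kv_k\ge0$ for all $v\in V$. If there are none, the construction fails. Otherwise, since they are closed under addition, one feasible vector makes strict every inequality that any feasible vector makes strict. It is found with at most $|V|+1$ linear programs, and it leaves the smallest possible set of tied deviations.

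For a weak order, the blocks within a level are consecutive. They can be joined after multiplying their weights by $1,\varepsilon,\varepsilon^2,\dots$. For small $\varepsilon$, this preserves validity. So we may take the levels as blocks.

For width at most two, suppose first that some maximal $k\in Q$ has $v_k\ge0$ for all $v\in V$. Placing $\{k\}$ next loses nothing: the deviations still tied have $v_k=0$, so deleting $k$ from any valid continuation does not change their block sums. If there is no such $k$, the next block cannot be a singleton. It must consist of the two maximal elements of $Q$, and the construction fails if there is only one. ∎

### F. How many equilibria are lost

We now show that lost equilibria can form the overwhelming majority. Fix the number of players and a constant $\beta\in(1,4)$. Give each player $K=\lceil\beta^w\rceil$ actions and $2w$ metrics, whose only relations are $a_t\rhd b_t$ for $t=1,\dots,w$. Let all metric values, over all players and profiles, be independent fair bits.

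**Theorem 16.** *In this model, the following hold for a fixed profile $\gamma$ as $w\to\infty$.*

*(a) If $\beta<8^{1/4}\approx1.682$, then $\Pr[\gamma\in\mathsf S_1]\to1$.*

*(b) If $\beta<(32/3)^{1/4}\approx1.807$, then $\Pr[\gamma\in\mathsf{NE}]\to1$.*

*(c) If $8^{1/4}<\beta<4$, there is $c>0$ with $\Pr[\gamma\in\mathsf S_3\mid\gamma\in\mathsf{NE}]\le e^{-cw}$ for all large $w$.*

*Proof.* Each event is an intersection of independent, equally likely events, one per player. So it suffices to treat one player. Define $X_t$ and $Y_t$ by

| $(x_{a_t},x_{b_t})$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $X_t$ | $\ln4$ | $\ln2$ | $0$ | $0$ |
| $Y_t$ | $\ln4$ | $\ln2$ | $\ln(4/3)$ | $0$ |

and put $X=\sum_tX_t$ and $Y=\sum_tY_t$. Let $Z$ be the set of metrics $k$ such that $x$ vanishes at $k$ and at every metric above $k$. Given $x$, the outcomes of the $K-1$ deviations are independent. Each vanishes on $Z$ with probability $e^{-X}$, and satisfies $y\preceq x$ with probability $e^{-Y}$.

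If no deviation's outcome vanishes on $Z$, any linear extension of $\rhd$ that begins with $Z$ keeps $\gamma$. Thus
$$\Pr[\gamma\notin\mathsf S_1\mid x]\le\beta^we^{-X},\qquad\Pr[\gamma\notin\mathsf{NE}\mid x]\le\beta^we^{-Y}. \tag{5}$$
Since $\mathbb EX_t=\frac14\ln8$ and $\mathbb EY_t=\frac14\ln\frac{32}3$, the law of large numbers gives (a) and (b).

For (c), suppose that $x\ne0$ and that, for every $k$ with $x_k=1$, some deviation's outcome vanishes on $Z\cup\{k\}$. The merge $\mu_3$ of these deviations is $-$ wherever $x$ is $1$, and is $0$ on $Z$. Every other metric lies below one where $x$ is $1$, so the merge is improving. For $x\ne0$, Theorem 8 and a union bound give
$$\Pr[\gamma\in\mathsf S_3\mid x]\le2w\left(1-\tfrac12e^{-X}\right)^{K-1}.$$

Put $\rho=\ln\beta$ and let $\eta>0$. The event $X<(\rho-\eta)w$ excludes $x=0$, since $\rho<\ln4$. Using also (5), we obtain for large $w$
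$$\begin{aligned}\Pr[\gamma\in\mathsf S_3]&\le\Pr[X\ge(\rho-\eta)w]+2w\exp(-e^{\eta w}/4),\\ \Pr[\gamma\in\mathsf{NE}]&\ge\tfrac12\Pr[Y\ge(\rho+\eta)w].\end{aligned} \tag{6}$$

By Cramér's theorem [13, Sec. 2.2], for $u<\ln4$ we have $\frac1w\ln\Pr[X\ge uw]\to-I_X(u)$, where
$$I_X(u)=\max_{\theta\ge0}\big(\theta u-\ln\mathbb Ee^{\theta X_1}\big).$$
The same holds for $Y$. Both rate functions are finite and convex on $(-\infty,\ln4)$, hence continuous there.

We claim that $I_Y(\rho)<I_X(\rho)$. First, $I_X(\rho)>0$ because $\rho>\mathbb EX_1$. If the maximum defining $I_Y(\rho)$ is attained at $\theta=0$, then $I_Y(\rho)=0$. Otherwise it is attained at some $\theta>0$, where $\mathbb Ee^{\theta Y_1}>\mathbb Ee^{\theta X_1}$. The claim follows in both cases.

Choose $\eta$ with $\rho+\eta<\ln4$ and $I_Y(\rho+\eta)<I_X(\rho-\eta)$. Since $\mathsf S_3\subseteq\mathsf{NE}$, dividing the bounds in (6) proves (c). ∎

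For $8^{1/4}<\beta<(32/3)^{1/4}$, Markov's inequality gives the following with probability tending to one: a fraction $1-o(1)$ of all profiles are equilibria, and only a fraction $o(1)$ survive. By Theorem 13, no choice of separable extensions recovers any of the others.

## IV. A Driving Example

### A. Loss and recovery of an equilibrium

One of the preferences drawn in [2, Fig. 1] puts collision above rules and comfort, and comfort above time. Rules are incomparable to both comfort and time. Suppose that a vehicle with this preference meets a double-parked van and has three collision-free trajectories, with the following illustrative costs.

| Trajectory | Rules | Comfort | Time |
|---|---|---|---|
| tight swerve | 1 | 1 | 10 |
| brake and wait | 0 | 1 | 20 |
| wide, smooth arc | 2 | 0 | 10 |

The swerve is a NE of this one-player game. Waiting loses time with no gain above time, and the arc worsens the rule violation with no gain above rules.

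However, the merge $\mu_2$ of waiting followed by the arc is $-$ on rules, $-$ on comfort, and $+$ on time. This is improving, so no $\mathcal C_2$-completion keeps the swerve. Concretely, if comfort ends up strictly above rules, the arc beats the swerve. In every other completion, waiting beats it.

The preference is an interval order, so Theorem 11 guarantees that splitting recovers the swerve. Split rules and comfort at $1$, and use the chain

collision $\rhd$ comfort excess $\rhd$ rules excess $\rhd$ comfort remainder $\rhd$ time $\rhd$ rules remainder.

The arc is rejected at the rules excess, and waiting is rejected at time.

### B. Discussion

In the case study of [2], preferences B–E are weak orders. Each equilibrium of a game using only those preferences therefore survives $\mathcal C_2$, possibly through nonlinear aggregation. Preference A is an interval order but not a weak order, so it carries this guarantee only once splitting is allowed.

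Loss under $\mathcal C_2$ requires ties. If every nonzero sign vector is nonzero on all maximal metrics, an improving merge $\mu_2$ forces the first nonzero vector of the list to be improving. Ties are routine for violation metrics, however, since all compliant trajectories score zero.

## V. Conclusions

We characterized the pure weak equilibria of a posetal game that survive complete refinement. The operations of [2] are guaranteed to keep any prescribed equilibrium exactly when the priorities are weak orders. Splitting extends this guarantee to interval orders and reaches the limit of separable refinement. Restricting aggregation to weighted sums turns a polynomial test into an NP-complete problem.

Our results concern one equilibrium at a time, with completions chosen separately by the players. Two questions remain open here: which sets of equilibria can be kept together, and which equilibria survive when all players must adopt the same completed rulebook.
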